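\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dvol}{dvol}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{rk}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the flat limit of delay-coordinate metrics in systems with pure point spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Giannakis on ergodic flows with pure point spectra and smooth Koopman eigenfunctions. The theorem says that the Riemannian metric induced by delay coordinates tends, as the number of delays grows, to an explicit flat, flow-invariant metric whose volume is a constant multiple of the invariant measure. The original proof expands the observation map in Koopman modes and evaluates two double Fourier series. We use instead the fact that the differentials of the phases of the generating eigenfunctions are invariant under the flow. In the coframe that they form, adding delays averages each coefficient of the metric separately, and the theorem follows from the constancy of continuous invariant functions. The argument involves no series expansion and gives convergence with all derivatives. The decomposition of the generator into commuting vector fields, and its commutation with the limiting Laplace-Beltrami operator, follow at once.
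\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background and motivation}

Delay-coordinate maps were introduced to recover the state space of a dynamical system from a time series \cite{Takens81}. They also change the geometry of the data, and hence the output of geometric algorithms such as diffusion maps \cite{CoifmanLafon06}. Giannakis and Majda \cite{GiannakisMajda12} and Berry et al.\ \cite{BerryEtAl13} found that diffusion eigenfunctions computed with many delays separate the timescales of a signal, and \cite{BerryEtAl13} analyzed this effect through the metric induced by weighted delays.

For systems with pure point spectra and smooth eigenfunctions, Giannakis \cite[Section~5.1, Theorem~16]{Giannakis19} identified the limit of the induced metric exactly. The limit is flat and invariant under the dynamics, so its Laplace-Beltrami operator commutes with the Koopman group. This theorem is the basis of the correspondence between Koopman and diffusion eigenfunctions in \cite{Giannakis19}, and it is the subject of the present paper.

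The proof in \cite[Appendix~B]{Giannakis19} starts from a vector field decomposition theorem and a spectral formula for the pushforward map. It writes the time-averaged metric as a double series in Koopman modes, using closedness of the generators and decay of the modes to differentiate and pass to the limit term by term. A second double series gives the space average, and the two answers are compared. Invariance, flatness, and the volume formula are then obtained by three further arguments, the second of which invokes a flatness criterion for commuting Killing fields.

The closest later work is that of Das and Giannakis \cite{DasGiannakis19}; see also \cite[Proposition~1]{Giannakis21}. There, squared distances in delay space are treated as Birkhoff averages on the product of the state space with itself. This gives $L^p$ limits of kernels, and integral operators commuting with the Koopman group, for much more general systems. The induced metric, however, is a second derivative of the squared distance on the diagonal, which $L^p$ convergence does not control. We know of no written proof of the theorem on metrics other than the original one.

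\subsection{Contributions of this work}

We prove the theorem in full, using no result of \cite{Giannakis19}. The two Fourier computations are replaced by the one-line identity~\eqref{eqKey} and a compactness argument. The three geometric properties are read off together in a chart where all coefficients are constant. Beyond calculus on manifolds, we use the Arzel\`a-Ascoli theorem for convergence, and the theorems of Kronecker and Sard to check that the eigenfunction phases are coordinates. The latter fact is needed to state the theorem, and its verification is left to the reader in \cite{Giannakis19}. No ergodic theorem is invoked.

The ingredients have precedents, and our contribution is to combine them into a direct proof. Viewing delay geometry as a Birkhoff average is the approach of \cite{DasGiannakis19}. That independent smooth eigenfunctions define a submersion onto a torus is known; see Das \cite[Lemma~4.1]{Das23} and the reference given there, and compare the fibration theorem of F.\ and J.\ Rodriguez Hertz \cite{RodriguezHertz06}. The duality between logarithmic differentials of eigenfunctions and commuting symmetries is developed on Euclidean domains by Jiang and Li \cite{JiangLi25}. The compactness argument is the classical one for equicontinuous averages (cf.\ \cite{Oxtoby52}). What we need of these facts is proved below.

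Section~\ref{secNotation} fixes the assumptions. Section~\ref{secMain} contains the theorem and its proof, and Section~\ref{secConsequences} gives consequences and an example. Section~\ref{secConclusions} has closing comments. \ref{appGlobal}, which is not needed for the proof, shows that the phase coordinates are global and evaluates the volume constant.

\section{\label{secNotation}Notation and basic facts}

We adopt the standing assumptions of \cite[Section~2]{Giannakis19}. The phase space $M$ is a closed, connected, oriented, smooth manifold of dimension $m\geq1$. A smooth vector field $v$ generates a flow $\Phi_t$ on $M$, which preserves a probability measure $\mu$ given by a smooth positive volume form $d\mu$. The sampling interval $T>0$ is such that $\Phi_T$ is ergodic for $\mu$. Since nonempty open sets have positive measure, ergodicity implies that
\begin{equation}
  \label{eqErg}
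  \text{every continuous function $f$ with $f\circ\Phi_T=f$ is constant.}
\end{equation}
This is the only form in which ergodicity will be used.

The system is observed through a smooth embedding $F:M\to\mathbb R^d$, and $g$ is the pullback of the Euclidean metric by $F$. The map with $s$ delays is $F_s=(F,F\circ\Phi_{-T},\ldots,F\circ\Phi_{-(s-1)T})$. When $\mathbb R^{sd}$ carries the Euclidean inner product divided by $s$, this map induces the metric
\begin{equation}
  \label{eqGS}
  g_s=\frac1s\sum_{n=0}^{s-1}\Phi_{-nT}^*\,g.
\end{equation}
We write $A_sf=s^{-1}\sum_{n=0}^{s-1}f\circ\Phi_{-nT}$ for the corresponding average of a function.

\begin{defn}[Pure point spectrum with smooth eigenfunctions]
  \label{defPP}
  The system has pure point spectrum, smooth eigenfunctions, and $m$ basic frequencies if there are rationally independent real numbers $\Omega_1,\ldots,\Omega_m$ and smooth complex functions $\zeta_1,\ldots,\zeta_m$, of unit norm in $L^2(M,\mu)$, such that
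  \begin{equation}
    \label{eqEig}
    \zeta_i\circ\Phi_t=e^{\ii\Omega_it}\zeta_i,\quad t\in\mathbb R,
  \end{equation}
  and the products $z_k=\zeta_1^{k_1}\cdots\zeta_m^{k_m}$, $k\in\mathbb Z^m$, form an orthonormal basis of $L^2(M,\mu)$.
\end{defn}

We assume this from now on. By~\eqref{eqErg} and~\eqref{eqEig}, $\lvert\zeta_i\rvert=1$ everywhere, so $\pi=(\zeta_1,\ldots,\zeta_m)$ maps $M$ into the torus $\mathbb T^m\subset\mathbb C^m$. Locally $\zeta_i=e^{\ii\theta^i}$, with a smooth real phase $\theta^i$ that is unique up to an additive constant. Since $\Omega_i\neq0$, we can set
\begin{displaymath}
  y^i=\theta^i/\Omega_i,\qquad \beta_i=dy^i=\frac{d\zeta_i}{\ii\Omega_i\zeta_i}.
\end{displaymath}
The $\beta_i$ are globally defined, smooth, real 1-forms. The factor $e^{\ii\Omega_it}$ from~\eqref{eqEig} cancels in the last quotient, and so
\begin{equation}
  \label{eqInv}
  \Phi_t^*\beta_i=\beta_i.
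\end{equation}

We will quote three classical results.
\begin{enumerate}
\item \emph{Kronecker} \cite[Chapter~XXIII]{HardyWright}: if $\Omega_1,\ldots,\Omega_m$ are rationally independent, the curve $t\mapsto(e^{\ii\Omega_1t},\ldots,e^{\ii\Omega_mt})$ is dense in $\mathbb T^m$.
\item \emph{Sard} \cite{Sard42}: the critical values of a smooth map between $m$-manifolds form a set of measure zero.
\item \emph{Arzel\`a-Ascoli}: a uniformly bounded, equicontinuous family of functions on $M$ is relatively compact in the uniform norm.
\end{enumerate}

\section{\label{secMain}Delay-coordinate metrics in systems with pure point spectra}

\subsection{Phase coordinates}

\begin{lemma}
  \label{lemCoord}
  There is a constant $J\neq0$ such that $\beta_1\wedge\cdots\wedge\beta_m=J\,d\mu$. In particular, $(y^1,\ldots,y^m)$ are coordinates near every point of $M$.
\end{lemma}
\begin{proof}
  Both $m$-forms are invariant under the flow, so their ratio $J$ is constant by~\eqref{eqErg}. By~\eqref{eqEig} and Kronecker's theorem, the compact set $\pi(M)$ is dense in $\mathbb T^m$, so $\pi$ is onto. If $J$ were zero, every point of $M$ would be critical for $\pi$, contradicting Sard's theorem.
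\end{proof}

Let $v_1,\ldots,v_m$ be the global frame dual to the $\beta_i$, so that $\beta_i(v_j)=\delta_{ij}$, and let $\Phi_{i,t}$ be the flow of $v_i$. Locally, $v_i=\partial/\partial y^i=\Omega_i\,\partial/\partial\theta^i$. Thus $v_i$ and $\beta_i$ are the vector fields and dual forms that bear these names in \cite{Giannakis19}.

\subsection{The limit of infinitely many delays}

The following is \cite[Theorem~16]{Giannakis19}, with the added conclusion that all derivatives converge.

\begin{thm}
  \label{thmMain}
  As $s\to\infty$, the metrics $g_s$ converge uniformly, together with their derivatives of every order, to the Riemannian metric
  \begin{displaymath}
    \bar g=\sum_{i,j=1}^mB_{ij}\,\beta_i\otimes\beta_j,\qquad B_{ij}=\int_Mg(v_i,v_j)\,d\mu.
  \end{displaymath}
  Furthermore:

  (i) Each of the flows $\Phi_{i,t}$ preserves $\bar g$.

  (ii) The metric $\bar g$ is flat.

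  (iii) $\dvol_{\bar g}=\Gamma\,d\mu$ for the positive constant $\Gamma=\lvert J\rvert\sqrt{\det B}$.
\end{thm}

\begin{proof}
  Write $g=\sum_{i,j}g_{ij}\,\beta_i\otimes\beta_j$ with $g_{ij}=g(v_i,v_j)$. By~\eqref{eqInv}, pulling back by the flow affects only the coefficients. Hence~\eqref{eqGS} reads
  \begin{equation}
    \label{eqKey}
    g_s=\sum_{i,j=1}^m(A_sg_{ij})\,\beta_i\otimes\beta_j.
  \end{equation}
  For convergence, it suffices to show that $A_sf\to\int_Mf\,d\mu$ with all derivatives, for every smooth $f$.

  Averaging $df=\sum_iv_i(f)\,\beta_i$ in the same way gives
  \begin{equation}
    \label{eqComm}
    v_i(A_sf)=A_s(v_if).
  \end{equation}
  The functions $A_sf$ and their first derivatives are therefore bounded independently of $s$, and by Arzel\`a-Ascoli the sequence is relatively compact in the uniform norm. Every subsequential limit is $\Phi_T$-invariant, because
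  \begin{displaymath}
    (A_sf)\circ\Phi_T-A_sf=\frac{f\circ\Phi_T-f\circ\Phi_{-(s-1)T}}{s}\to0.
  \end{displaymath}
  Such a limit is constant by~\eqref{eqErg}, and it equals $\int_Mf\,d\mu$ because $A_s$ preserves integrals. Thus $A_sf\to\int_Mf\,d\mu$ uniformly. By~\eqref{eqComm}, each partial derivative of $A_sf$ in the $y$ coordinates is the average of the same derivative of $f$, so it also converges uniformly. Hence $g_s\to\bar g$ with all derivatives.

  The matrix $B$ is positive definite, being the mean of the positive-definite matrices $[g_{ij}]$. In the $y$ coordinates we now have
  \begin{equation}
    \label{eqChart}
    \bar g=\sum_{i,j=1}^mB_{ij}\,dy^i\otimes dy^j,\qquad v_i=\frac{\partial}{\partial y^i},\qquad d\mu=J^{-1}\,dy^1\wedge\cdots\wedge dy^m,
  \end{equation}
  with $B$ and $J$ constant. A metric with constant coefficients $B_{ij}$ has zero Lie derivative along the coordinate vector fields, has zero curvature, and has volume density $\sqrt{\det B}$. These are claims (i), (ii), and (iii).
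\end{proof}

\begin{rk}[Weaker hypotheses]
  \label{rkWeak}
  The proof did not use completeness of the $z_k$. The assumptions on $F$ can also be relaxed. If $F$ is any $C^1$ map, the $g_{ij}$ are continuous and~\eqref{eqKey} still holds. Since $A_s$ does not increase the uniform norm and smooth functions are dense in $C(M)$, we still have $g_s\to\bar g$ uniformly. For $c\in\mathbb R^m$,
  \begin{displaymath}
    c^\top Bc=\int_M\Bigl\lVert\sum_{i=1}^mc_i\,v_i(F)\Bigr\rVert^2d\mu.
  \end{displaymath}
  So $\bar g$ is a Riemannian metric exactly when the functions $v_1(F),\ldots,v_m(F)$ are linearly independent over $\mathbb R$, and (i)--(iii) then hold. This condition can be met by a scalar observable.
\end{rk}

\section{\label{secConsequences}Consequences for the Koopman generator}

\subsection{Commuting vector fields and the Laplace-Beltrami operator}

The chart~\eqref{eqChart} also yields the vector field decomposition and the formula for the limiting Laplacian in \cite[Theorem~5 and Lemma~18]{Giannakis19}. We take the Laplace-Beltrami operator $\Delta_{\bar g}$ to be nonnegative.

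\begin{cor}
  \label{corMain}
  (i) The $v_i$ are pointwise linearly independent, commute with one another, and sum to $v$. Their flows preserve $\mu$ and every $v_j$.

  (ii) We have $v_i(z_k)=\ii k_i\Omega_iz_k$. A smooth function is annihilated by $v_i$ if and only if it lies in the closed span of $\{z_k:k_i=0\}$ in $L^2(M,\mu)$.

  (iii) We have $\Delta_{\bar g}=-\sum_{i,j}(B^{-1})_{ij}\,v_iv_j$. This operator commutes with $v$, and
  \begin{displaymath}
    \Delta_{\bar g}z_k=\Bigl(\sum_{i,j=1}^m(B^{-1})_{ij}\,k_ik_j\Omega_i\Omega_j\Bigr)z_k.
  \end{displaymath}
\end{cor}
\begin{proof}
  (i) Differentiating~\eqref{eqEig} at $t=0$ gives $\beta_i(v)=1$, so $v=\sum_iv_i$. The other statements hold because the $v_i$ are coordinate vector fields in charts where $\mu$ has constant density.

  (ii) Locally $z_k=\exp(\ii\sum_jk_j\Omega_jy^j)$, which gives the eigenvalue. Since $v_i$ preserves $\mu$, integration by parts gives $\int_M\overline{z_k}\,v_i(f)\,d\mu=\ii k_i\Omega_i\int_M\overline{z_k}\,f\,d\mu$. The description of the nullspace follows from completeness of the $z_k$.

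  (iii) The first formula is the Laplacian of the constant-coefficient metric in~\eqref{eqChart}. The rest follows from (i) and (ii).
\end{proof}

\subsection{Variable-speed flow on the 2-torus}

As an illustration, consider the flow studied numerically in \cite[Section~4.5]{Giannakis19}. In angles $(\varphi^1,\varphi^2)$ on $\mathbb T^2$, it is given by $\dot\varphi^i=u_i(\varphi^i)$, where
\begin{displaymath}
  u_1=1+b\cos\varphi^1,\qquad u_2=\alpha(1-b\sin\varphi^2),
\end{displaymath}
$0\leq b<1$, and $\alpha>0$ is irrational. With $\omega=\sqrt{1-b^2}$, the two circle flows have frequencies $\Omega_1=\omega$ and $\Omega_2=\alpha\omega$. We have $\beta_i=d\varphi^i/u_i$ and $d\mu=(2\pi)^{-2}\Omega_1\Omega_2\,\beta_1\wedge\beta_2$. Choose $T$ with $\Omega_1T$, $\Omega_2T$, and $2\pi$ rationally independent, so that $\Phi_T$ is ergodic.

For the standard embedding in $\mathbb R^4$, $g=(d\varphi^1)^2+(d\varphi^2)^2$. Then $B$ is diagonal with $B_{ii}=(\Omega_i/2\pi)\int_0^{2\pi}u_i\,d\varphi^i$, that is, $B_{11}=\omega$ and $B_{22}=\alpha^2\omega$. Theorem~\ref{thmMain} gives
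\begin{displaymath}
  \bar g=\omega\left(\frac{(d\varphi^1)^2}{(1+b\cos\varphi^1)^2}+\frac{(d\varphi^2)^2}{(1-b\sin\varphi^2)^2}\right),\qquad\Gamma=\frac{4\pi^2}{\omega}.
\end{displaymath}
Here $g$ is already flat, but for $b>0$ it is not invariant. The delays replace it by a different flat metric, in which the motion has constant speed.

\section{\label{secConclusions}Concluding remarks}

The flat limit of delay-coordinate metrics comes from the invariant closed coframe supplied by the eigenfunctions. Invariance of the coframe turns the tensor average~\eqref{eqGS} into scalar averages, and ergodicity makes their limits constant. Closedness makes a metric with constant coefficients flat. The Koopman modes of the observation map never enter, which is why the same argument covers the $C^1$ observations of Remark~\ref{rkWeak}.

For smooth embeddings, convergence with all derivatives also gives information at finite $s$. The curvature of $g_s$ tends uniformly to zero, the sampling density $d\mu/\dvol_{g_s}$ tends to $1/\Gamma$ with all derivatives, and $\Delta_{g_s}f\to\Delta_{\bar g}f$ uniformly for every smooth $f$. We have not revisited the statistical analysis of noisy observations in \cite[Appendix~C]{Giannakis19}, which takes the flat limit as an input.

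\appendix

\section{\label{appGlobal}Global angle coordinates and the volume constant}

In \cite{Giannakis19}, the phases are regarded as global angles on $M$. For completeness, we verify that $\pi:M\to\mathbb T^m$ is a diffeomorphism. By Lemma~\ref{lemCoord} and its proof, it is a surjective local diffeomorphism, and
\begin{equation}
  \label{eqJac}
  d\theta^1\wedge\cdots\wedge d\theta^m=J\,\Omega_1\cdots\Omega_m\,d\mu.
\end{equation}
Suppose that two distinct points have the same image. They then have disjoint neighborhoods $W$ and $W'$ that are mapped diffeomorphically onto the same open set. By~\eqref{eqJac}, the restrictions of $\mu$ to $W$ and $W'$ have the same pushforward under $\pi$. Every $z_k$ is a function of $\pi$, so the nonzero function $1_W-1_{W'}$ is orthogonal to every $z_k$. This contradicts Definition~\ref{defPP}, and $\pi$ is injective.

Integrating~\eqref{eqJac} over $M$ now gives $\lvert J\,\Omega_1\cdots\Omega_m\rvert=(2\pi)^m$. The constant in Theorem~\ref{thmMain}(iii) is therefore
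\begin{displaymath}
  \Gamma=\frac{(2\pi)^m\sqrt{\det B}}{\lvert\Omega_1\cdots\Omega_m\rvert}.
\end{displaymath}

\end{document}
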